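# The Directed Dominating Set problem on Erdős–Rényi digraphs: the exact range of warning propagation and a ground state phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity calculations for the minimum dominating set of an Erdős–Rényi digraph indicate that warning propagation stops converging at mean connectivity about 3.704. We prove that the optimum itself has a phase transition at this point. Our results are as follows. (1) For $C\le C_c\approx3.705$, warning propagation converges and the ground state energy density tends to an explicit replica symmetric value. (2) For every $C>C_c$, warning propagation does not converge and the ground state energy density exceeds that value by a positive constant. We do not identify its limit in this range. (3) When predecessors are chosen uniformly, the replica symmetric value is a lower bound for every mixed Poisson in-degree law of finite mean. The bound is strict whenever the fixed point is linearly unstable. The model lacks the convexity required by the usual interpolation method, and our proofs use a comparison principle between in-degree laws instead.

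**Keywords:** directed minimum dominating set, Erdős–Rényi digraph, warning propagation, replica symmetry breaking, phase transition.

## 1 Introduction

Let $D=(V,A)$ be a digraph with $N$ nodes and $M$ arcs. Node $j$ is a predecessor of node $i$ if $(j,i)\in A$. A set of occupied nodes is dominating if every node is occupied or has an occupied predecessor. The directed minimum dominating set (DMDS) problem asks for the least size $\gamma$ of such a set, and $\gamma/N$ is the ground state energy density. The arc density is $\alpha=M/N$ and the mean connectivity is $C=2\alpha$.

Habibulla, Zhao and Zhou [2] found by a mean field analysis that generalized leaf removal leaves a core in the Erdős–Rényi (ER) digraph when $\alpha>1.852$. They expected their calculation of $\gamma$ to be exact below this point. Habibulla [1] derived the warning propagation equations and reported that they stop converging at the same point. He then applied one step replica symmetry breaking (1RSB) theory above it. These arguments are not rigorous, and the failure of an algorithm does not by itself show that the optimum changes its behaviour.

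A similar coincidence of thresholds was predicted for vertex cover on graphs and hypergraphs [5, 6]. For graphs, the low connectivity phase was solved in [3, 4]. At higher connectivity the main rigorous tool is interpolation [7, 8, 9], which is now known to be sharp for a class of diluted spin glasses [10]. Interpolation needs the cost of a new constraint to be convex in the order parameter. In the DMDS problem every node owns exactly one constraint. The cost then has the form $x\varphi(y)$, where $x$ describes the owner and $y$ its predecessors, and this function is not convex. The estimates for random domination and hitting set problems in [11, 12] concern growing degrees.

We use the following ensemble. Each node independently draws an integer $k$ with probability $p_k$, and then draws $k$ predecessors uniformly with replacement. Put $\varphi(y)=\sum_kp_ky^k$ and assume $0<\varphi'(1)<\infty$. The ER digraph is the case $\varphi(y)=e^{-\alpha(1-y)}$. Its other usual versions can be coupled to this one so that $O(\sqrt N)$ arcs differ on average. One arc changes $\gamma$ by at most one, so our results apply to them too.

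Define the replica symmetric (RS) energy

$$\varepsilon(\varphi)=\min_{0<y<1}\Big[1-y+y\log\frac{y}{1-\varphi(y)}\Big].\tag{1}$$

The derivative of the bracket is $\log\frac{y}{1-\varphi(y)}+\frac{y\varphi'(y)}{1-\varphi(y)}$. It is strictly increasing and has a unique zero $q$. With $x=q/(1-\varphi(q))$ and $u=x\varphi'(q)$, we have

$$x=e^{-u},\qquad \varepsilon(\varphi)=1-q-uq.$$

Equivalently, $(x,q)$ is the unique fixed point of the density map of warning propagation,

$$T(\xi,y)=\big(e^{-\xi\varphi'(y)},\ (1-\varphi(y))\,e^{-\xi\varphi'(y)}\big).\tag{2}$$

We say that *warning propagation converges* if the iterates of $T$ tend to $(x,q)$ from every point of $[0,1]^2$. We call $\varphi$ *unstable* if

$$xq\,\varphi''(q)>(1-u)^2.\tag{3}$$

To state the threshold, let

$$J(v)=e^v\Big(\frac1v-2+2v\Big),\qquad K(v)=J(v)-\frac{(1-v)^2}{v}-\log\Big(1+\frac{(1-v)^2}{v^2}\Big).$$

We show below that $K$ is increasing on $(0,1)$. Its zero $u_c$ lies in $(0.4215,0.4216)$. Put $\alpha_c=J(u_c)$, so that $1.8523<\alpha_c<1.8527$ and $C_c=2\alpha_c\approx3.705$.

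**Theorem 1.** *Consider the ER digraph with fixed arc density $\alpha>0$.*

1. *If $\alpha\le\alpha_c$, warning propagation converges and $\gamma/N\to\varepsilon(\varphi)$ in probability.*
2. *If $\alpha>\alpha_c$, warning propagation does not converge, and there is $c(\alpha)>0$ such that $\gamma/N\ge\varepsilon(\varphi)+c(\alpha)$ with probability tending to one.*

By the implicit function theorem, (1) is real analytic in $\alpha>0$. Hence $\liminf_N\mathbb E\gamma/N$ is analytic on $(0,\alpha_c)$ and is not analytic at $\alpha_c$.

**Theorem 2.** *Consider any in-degree law with $0<\varphi'(1)<\infty$.*

* *(a) If warning propagation converges, then $\gamma/N\to\varepsilon(\varphi)$ in probability.*
* *(b) If $p_0>0$ and $u\le0.45$, then $\liminf\mathbb E\gamma/N\ge\varepsilon(\varphi)$.*
* *(c) If $p_0>0$, $u\le0.45$ and $\varphi$ is unstable, then $\liminf\mathbb E\gamma/N>\varepsilon(\varphi)$.*

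*The conditions $p_0>0$ and $u\le0.45$ hold for every mixed Poisson law of finite positive mean.*

The proofs rest on the following inequality, which holds at every finite size.

**Theorem 3.** *If two in-degree generating functions satisfy $\psi\le\varphi$ on $[0,1]$, then for every $N$ the domination number under $\psi$ is stochastically at most that under $\varphi$.*

Several ingredients come from earlier work. Zero temperature interpolation through frozen nodes is due to Bayati, Gamarnik and Tetali [9], and Salez [17] used interpolation to compare degree distributions of undirected graphs. The proof of Theorem 2(a) combines the methods of [4, 15, 16]. Toninelli [13] turned an instability into a strict inequality by a 1RSB perturbation in the Sherrington–Kirkpatrick model. The two-copy recursion in Section 3 is of the kind studied in [14].

The paper is organized as follows. Section 2 treats replica symmetry: the comparison principle, warning propagation, the ER threshold and the lower bound. Section 3 uses a 1RSB free energy to make the bound strict. Section 4 compares the results with [1].

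## 2 Replica Symmetry

### 2.1 Frozen nodes and the comparison principle

We enlarge the ensemble by allowing nodes that are observed from the start. Call $\psi(y)=\sum_k\psi_ky^k$ *admissible* if $\psi_k\ge0$, $\psi(1)\le1$ and $0<\psi'(1)<\infty$. In the random system $H_N(\psi)$, each node $i$ independently does the following.

* With probability $\psi_k$, it owns the constraint $\{i,j_1,\dots,j_k\}$, where the $j_l$ are independent uniform nodes.
* With probability $1-\psi(1)$, it owns no constraint.

A *cover* is a set of nodes that meets every constraint. We write $\gamma_N(\psi)$ for the least size of a cover. The definitions of $q,x,u,\varepsilon$ and $T$ apply to every admissible $\psi$.

For any system $H$ of constraints, let $Z(H)$ be the set of nodes that belong to no minimum cover. Put $Y=|Z|/N$.

**Lemma 4.** *Add a nonempty constraint $Q$ to $H$. If $Q\subseteq Z(H)$, then $\gamma$ increases by one and $Z$ can only shrink. Otherwise $\gamma$ is unchanged and $Z$ can only grow.*

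*Proof.* In the first case no old minimum cover meets $Q$. Adding one node of $Q$ to any of them gives a new minimum cover. In the second case the new minimum covers are the old ones that meet $Q$. ∎

Resampling one constraint therefore changes $\gamma$ by at most one. The bounded differences inequality gives

$$\mathbb P(|\gamma-\mathbb E\gamma|\ge sN)\le2e^{-2s^2N},$$

so it suffices to study expectations.

*Proof of Theorem 3.* We prove it for all admissible $\psi\le\varphi$. Condition on every constraint except that of node $i$, and compute $Z$ and $Y$ without that constraint. By Lemma 4, restoring it adds to $\gamma$ a Bernoulli variable. Its mean is $\mathbf 1\{i\in Z\}\psi(Y)$ under $\psi$ and $\mathbf 1\{i\in Z\}\varphi(Y)$ under $\varphi$. Change the laws one node at a time. ∎

The same calculation applies to the families $\psi_t$ used below, which are linear interpolations or rescalings of the argument. It gives

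$$\frac{d}{dt}\mathbb E\gamma_N(\psi_t)=N\,\mathbb E\big[\mathbf 1\{1\in Z\}\,\partial_t\psi_t(Y)\big],\tag{4}$$

where $Z$ and $Y$ are computed without the constraint of node 1.

Next force node $N+1$ of $H_{N+1}(\psi)$ to be occupied, and delete the constraints that contain it. Lemma 4 gives

$$\mathbb E\gamma_{N+1}(\psi)+\mathbb P(N+1\in Z)=1+\mathbb E\gamma_N\Big(\psi\big(\tfrac{N}{N+1}\,\cdot\,\big)\Big).\tag{5}$$

In particular, (4) and (5) imply

$$|\mathbb E\gamma_{N+1}(\psi)-\mathbb E\gamma_N(\psi)|\le1+\psi'(1).\tag{6}$$

### 2.2 Warning propagation

On a rooted tree of nodes and constraints, warning propagation assigns values from the leaves upwards. A constraint warns the node above it if all its other nodes have value 1. A node has value 1 if no constraint below it sends a warning, and value 0 otherwise. In the terminology of [1], a warning sent to a predecessor is of the first type. The value 1 sent to a successor is of the second type.

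**Lemma 5.** *Suppose the first $\ell$ generations of constraints and nodes around $j$ form a tree. Then $\mathbf 1\{j\in Z(H)\}$ is the value that warning propagation gives $j$ for some assignment of values to generation $\ell$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Let $Q_1,\dots,Q_d$ be the constraints containing $j$. If one of them is $\{j\}$, both values are 0.

Otherwise, delete these constraints to obtain $H^-$, and put
$$H_l=H^-+(Q_1\setminus j)+\dots+(Q_{l-1}\setminus j).$$
The smallest cover containing $j$ has size $1+\gamma(H^-)$. Thus $j\in Z(H)$ exactly when $\gamma(H_{d+1})=\gamma(H^-)$. By Lemma 4, this means $Q_l\setminus j\not\subseteq Z(H_l)$ for every $l\le d$.

In $H_l$, the first $\ell-1$ generations around a node of $Q_l\setminus j$ are its original subtree. Apply the induction hypothesis to each such node. ∎

The map $T$ reverses the coordinatewise order. Its iterates from $(0,0)$ and $(1,1)$ therefore enclose all other iterates. The lower and upper envelopes converge monotonically to points

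$$(x^-,y^-)\le(x^+,y^+),$$

which $T$ exchanges. Warning propagation converges exactly when these two points coincide.

*Proof of Theorem 2(a).* We allow any admissible $\psi$. The system converges locally in probability to a branching process with the following description.

* Every node is a predecessor in a Poisson number of further constraints, of mean $\psi'(1)$.
* Each such constraint has an owner, and its number of other predecessors has generating function $\psi'(y)/\psi'(1)$.
* The root, and each node reached as a predecessor, has its own constraint drawn according to $\psi$.

The probabilities of value 1 for owners and predecessors therefore evolve by $T$.

If warning propagation converges, Lemma 5 shows that $Y\to q$ in probability. It also shows that a specified node without its own constraint lies in $Z$ with probability tending to $x$. The local limit is unchanged if one specified constraint is deleted. It is also unchanged, uniformly in $\rho\in[N/(N+1),1]$, if $\psi(y)$ is replaced by $\psi(\rho y)$. Hence (4) and (5) give

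$$\mathbb E\gamma_{N+1}(\psi)-\mathbb E\gamma_N(\psi)\longrightarrow1-q-xq\psi'(q)=\varepsilon(\psi).$$

Summing the increments proves the claim. ∎

### 2.3 The threshold of the ER digraph

For an admissible $\psi$, put $a=\psi(q)$ and $m=q\psi'(q)/a$. The fixed point equations give $u=ma/(1-a)$, so

$$a=\frac{u}{m+u},\qquad q=\frac{xm}{m+u}.\tag{7}$$

**Lemma 6.** *Every mixed Poisson law of finite positive mean has $u<0.45$. The ER law is unstable exactly when $\alpha>\alpha_c$, and it has $u=u_c$ at $\alpha=\alpha_c$.*

*Proof.* Let $\varphi(y)=\mathbb Ee^{-W(1-y)}$. Apply Jensen's inequality to $-z\log z$ at $z=e^{-W(1-q)}$. This gives $(1-q)\varphi'(q)\le-a\log a$. By (7), that inequality reads

$$R(m,u):=(m+u)e^u-m-\log(1+m/u)\le0,$$

with equality for the ER law. Minimizing over $m+u>0$ gives
$$R(m,u)\ge1+u+\log\big(u(e^u-1)\big).$$
The right side is positive for $u\ge0.45$, which proves the first claim.

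For the ER law, $m=\alpha q$ and $\alpha=(m+u)e^u$. Since $R$ increases in $u$, the number $m$ determines $u$ and then $\alpha$. Thus $\alpha\mapsto m$ is continuous and injective. As $0<m\le\alpha$, it is increasing.

Condition (3) becomes $mu>(1-u)^2$. Let $v\in(0,1)$ solve $m=(1-v)^2/v$, so that $v$ decreases with $m$. Then (3) is equivalent to $u>v$, and hence to $K(v)=R(m,v)<0$. We can write

$$K(v)=(1-v)^2\,\frac{e^v-1}{v}+ve^v-\log\Big(1+\frac{(1-v)^2}{v^2}\Big).$$

The function $(e^v-1)/v$ is increasing and at most $e^v$. Therefore
$$K'(v)\ge(3v-1)e^v+\frac{2(1-v)}v>0.$$
Instability is thus equivalent to $v<u_c$. At $v=u_c$ we have $u=u_c$ and $\alpha=J(u_c)$. ∎

Linear stability alone does not exclude a distant orbit of period two. The next lemma excludes one.

**Lemma 7.** *For the ER law with $\alpha\le\alpha_c$, warning propagation converges.*

*Proof.* Put $p=x^+\varphi'(y^+)$ and $r=x^-\varphi'(y^-)$, so that $0<r\le p\le\alpha$. If $p=r$, the envelopes coincide. Suppose that $p>r$.

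We have $x^+=e^{-r}$, $\alpha\varphi(y^+)=pe^r$ and $\alpha\varphi(y^-)=re^p$. The equation $y^+=x^+(1-\varphi(y^-))$ becomes

$$\log p+r+re^{p-r}-\alpha e^{-r}+\alpha-\log\alpha=0.\tag{8}$$

The same equation holds with $p$ and $r$ exchanged. Set

$$\sigma=\frac{p+r}2,\quad d=\frac{p-r}2,\quad \tau=\frac12\log\frac pr,\quad s=\sqrt{pr},\quad w=\frac d\tau.$$

Half the difference and half the sum of the two equations are

$$\alpha e^{-\sigma}\sinh d=\tau-d-s\sinh(\tau-2d),\tag{9}$$

$$S:=\log s+\sigma+s\cosh(\tau-2d)-\alpha e^{-\sigma}\cosh d+\alpha-\log\alpha=0.\tag{10}$$

Let $\Gamma(\tau)=\tau\coth\tau-1$ and $\Lambda(\tau)=\log(\sinh\tau/\tau)$. Then $\sigma=w(1+\Gamma)$, $s=we^{-\Lambda}$ and $d=s\sinh\tau$. The product formula for $\sinh$ and Lambert's continued fraction give

$$\Lambda(\tau)\le\frac{\tau^2}6,\qquad \Gamma(\tau)\ge\frac{\tau^2}{3+\tau^2/5}.$$

We derive two estimates. First, if $w\le1/2$, convexity of $\sinh$ gives $s\sinh((1-2w)\tau)\le(1-2w)d$. Equation (9) then implies

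$$\log\alpha\ge\log J(w)+w\Gamma(\tau)-\Lambda(w\tau).\tag{11}$$

Second, suppose $0.42\le w\le1/2$. Since $2d\le\alpha_c$, we have $\tau^2<5$ and $\Gamma\ge\tau^2/4$. Thus $\log\cosh d\le w^2\tau^2/2\le w\Gamma$, which gives $e^{-\sigma}\cosh d\le e^{-w}$. Also $s\ge w(1-\Lambda)$, and $\alpha-\log\alpha-\alpha e^{-w}$ decreases in $\alpha\le\alpha_c$. Consequently

$$S\ge S_c(w)-(1+w)\Lambda+w\Gamma,\tag{12}$$

where $S_c(w)=\log w+2w+\alpha_c-\log\alpha_c-\alpha_ce^{-w}$. Equation (8) at the critical fixed point gives $S_c(u_c)=0$. Moreover $S_c'\ge5$ on $[u_c,1/2]$, and $S_c(1/2)>0.41$.

*Case $w\le u_c$.* We have
$$(\log J)'(w)=\frac{w+2w^3-1}{w(1-2w+2w^2)},$$
so $J$ decreases on $(0,1/2]$. The function $\Lambda'(\tau)=\Gamma(\tau)/\tau$ is increasing, so $\Lambda(w\tau)<w\Gamma(\tau)$. Then (11) gives $\alpha>J(u_c)=\alpha_c$.

*Case $u_c<w<1/2$.* From (10) and (12), $5(w-u_c)\le(2-w)\tau^2/12$. Hence $w-u_c\le0.027\tau^2$. On this interval $(\log J)'\ge-2.1$, and
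$$w\Gamma(\tau)-\Lambda(w\tau)\ge\Big(\frac w4-\frac{w^2}6\Big)\tau^2\ge0.075\,\tau^2.$$
Then (11) gives $\log\alpha\ge\log\alpha_c+(0.075-0.057)\tau^2>\log\alpha_c$.

*Case $w\ge1/2$.* Decrease $p$ and $r$ by the same amount until $w=1/2$. By the form of (8), this does not increase $S$. At the new point $\tau=2d<1.86$, so $\Gamma\ge0.27\tau^2$. The derivation of (12) used neither (9) nor $S=0$, so it applies there. It gives $S\ge0.41-0.115\tau^2>0$, contrary to (10).

Each case gives a contradiction. ∎

### 2.4 The replica symmetric lower bound

We would like to replace $\varphi$ by its tangent line at $q$, apply Theorem 3, and solve the resulting linear model. When $m>1$, however, the tangent has a negative constant term. It would require a negative number of nodes without predecessors. We therefore enlarge the system first, in a way that supplies such nodes, and lower the degree in stages.

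Write $\Delta(\psi)=\liminf_N\mathbb E\gamma_N(\psi)/N-\varepsilon(\psi)$. Given $u,m>0$, put $x=e^{-u}$ and define $a,q$ by (7). With $k=\lfloor m\rfloor$ and $\eta=m-k$, set

$$\psi_{u,m}(y)=a\big[(1-\eta)(y/q)^k+\eta(y/q)^{k+1}\big].$$

**Lemma 8 (lowering).** *Let $\psi$ be admissible, with parameters $u,m$. Then $\psi_{u,m}\le\psi$ on $[0,1]$, and the two functions have the same $q,x,u,\varepsilon$. In particular $\Delta(\psi)\ge\Delta(\psi_{u,m})$. If $\psi(0)>0$ and $\psi''\not\equiv0$, then $\psi_{u,m}(y)<\psi(y)$ for all $y\ne q$.*

*Proof.* Let $\kappa$ take the value $j$ with probability $\psi_jq^j/a$. It has mean $m$, and $\psi(y)=a\,\mathbb E(y/q)^\kappa$. The sequence $j\mapsto(y/q)^j$ is convex. It therefore lies above the affine function that agrees with it at $k$ and $k+1$. Taking expectations gives the inequality. The two functions have the same value and slope at $q$, so they have the same fixed point.

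Under the extra assumptions, $\kappa$ takes both the value 0 and some value at least 2 with positive probability. For every $y\ne q$, including $y=0$, the convexity inequality is strict at one of these two values. ∎

**Lemma 9 (lifting).** *Let $\psi$ be an admissible polynomial, and let $\lambda>1$ satisfy $\psi(\lambda)\le1$. Put*
$$\psi^\uparrow(y)=1-\lambda^{-1}+\lambda^{-1}\psi(\lambda y).$$
*Then $\psi^\uparrow$ is admissible, has the same $u$, and has parameter $m^\uparrow\le m/\lambda$. Moreover $\Delta(\psi)=\lambda\Delta(\psi^\uparrow)$.*

*Proof.* Substitution shows that $\psi^\uparrow$ has fixed point $(x,q/\lambda)$ and the same $u$. Hence

$$\varepsilon(\psi^\uparrow)=1-\lambda^{-1}+\lambda^{-1}\varepsilon(\psi),\qquad m^\uparrow=\frac{ma}{a+\lambda-1}\le\frac m\lambda.$$

To generate $H_N(\psi^\uparrow)$, mark each node with probability $1-1/\lambda$ and give it a singleton constraint. The other $N'$ nodes draw their constraints according to $\psi(\lambda y)$. Every cover contains the marked nodes. Deleting them, with all the constraints they meet, leaves $H_{N'}\big(\psi(\lambda N'y/N)\big)$.

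Now $\mathbb E|N'-N/\lambda|=O(\sqrt N)$. Replacing the last law by $\psi$ therefore changes $O(\sqrt N)$ constraints on average. Together with (6), this gives

$$\mathbb E\gamma_N(\psi^\uparrow)=(1-\lambda^{-1})N+\mathbb E\gamma_{\lfloor N/\lambda\rfloor}(\psi)+O(\sqrt N).$$

Take the lower limit. ∎

Lifting requires total mass less than one. We check that this remains true throughout the procedure.

**Lemma 10.** *Fix $0<u\le0.45$ and put $\mu(m)=\psi_{u,m}(1)$. If $m_0>1$ and $\mu(m_0)<1$, then $\mu<1$ on $[1,m_0]$.*

*Proof.* The function $\mu$ is continuous. Put $m_1=1/(1-x)$. It suffices to show that $\mu<1$ on $[1,m_1]$ and that $\mu$ increases on $[m_1,\infty)$.

For $m\ge1$ we have $q\ge x/(1+u)>0.439$. Hoeffding's lemma and (7) give

$$\mu(m)\le aq^{-m}e^{(\log q)^2/8}\le1.09\,\frac{ue^{u(m+1)}}{m+u}.$$

The last fraction is log-convex in $m$. Its values at $m=1$ and $m=m_1$ increase with $u$, and both are below $0.77$ at $u=0.45$. Thus $\mu<1$ on $[1,m_1]$.

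For noninteger $m>1$, put $\rho=\frac{d}{dm}\log q=\frac{u}{m(m+u)}$. Differentiation gives

$$(\log\mu)'=(1-q)\,\frac{1-\eta(1-\eta)\rho}{1-(1-\eta)(1-q)}-\frac{1+u}{m+u}.$$

Since $\rho\le a\le1-q$, the first fraction is at least one. Hence
$$(\log\mu)'\ge\frac{m(1-x)-1}{m+u},$$
which is positive for $m>m_1$. ∎

**Proposition 11.** *If $\varphi$ has $p_0>0$ and parameters $u\le0.45$ and $m_0$, then $\Delta(\varphi)\ge\Delta(\psi_{u,m_0})\ge0$.*

*Proof.* The first inequality is Lemma 8. An admissible $\psi_{u,m}$ with $m\le1$ is linear, with slope $ue^u<1$. The first coordinate of $T$ is then a contraction that does not depend on $y$. The second coordinate is a contraction in $y$. Theorem 2(a) gives $\Delta(\psi_{u,m})=0$.

Suppose $m_0>1$. Lemma 8 gives $\mu(m_0)<1$. By Lemma 10 and compactness, there is one $\lambda>1$ with $\psi_{u,m}(\lambda)\le1$ for all $m\in[1,m_0]$. Lifting and then lowering gives

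$$\Delta(\psi_{u,m})\ge\lambda\,\Delta(\psi_{u,m'})\qquad\text{for some }m'\le m/\lambda,$$

with $\psi_{u,m'}$ admissible. After finitely many steps we reach the linear case. ∎

This proves Theorem 2(b). A mixed Poisson law always has $p_0>0$, so Lemma 6 gives the last sentence of Theorem 2.

## 3 One Step Replica Symmetry Breaking

In this section we show that the first lowering step loses a positive energy density when $\varphi$ is unstable.

**Proposition 12.** *Let $\varphi$ be unstable, with $p_0>0$ and parameters $u,m$. Put $\psi=\psi_{u,m}$. Then*
$$D_N:=\frac{\mathbb E\gamma_N(\varphi)-\mathbb E\gamma_N(\psi)}N\qquad\text{satisfies}\qquad\liminf_ND_N>0.$$

We argue by contradiction. If $D_N\to0$, a 1RSB free energy forces two slightly different systems to have nearly the same frozen set. Their cavity equations exclude this when (3) holds.

### 3.1 The generalized free energy

Put $B=\varphi-\psi$. By Lemma 8, $B(y)>0$ for $y\ne q$. The functions $\varphi_t=\varphi-tB$, for $0\le t\le1$, are admissible and share $q,x,u$. Fix $t_0\in(0,1/4]$ so that $\varphi_t$ is unstable throughout $I=[t_0,2t_0]$.

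Let $0<\delta<p_0/2$ be a small constant, to be chosen in Section 3.3. For $t\in I$, put

$$\chi=\frac{\varphi_t-\delta}{1-\delta},\qquad \beta=1-\chi(1)\ge t_0B(1)>0.$$

Then $\chi$ is admissible. Let $G=H_N(\chi)$, and let $O$ be its set of nodes that own no constraint. Independently, let $F$ contain each node with probability $\delta$. Write $\gamma(G,F)$ and $Z(G,F)$ for the quantities obtained by adding a singleton constraint at every node of $F$. Then $\gamma(G,F)$ has the law of $\gamma_N(\varphi_t)$.

For a Parisi parameter $0<\theta\le1$, define

$$\mathcal L(t)=-\frac1{\theta N}\,\mathbb E_G\log\mathbb E_Fe^{-\theta\gamma(G,F)}.$$

Expose $F$ one node at a time. The resulting martingale increments of $\gamma$ are bounded by one and have conditional variance at most $\delta$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

$$\frac{\mathbb E\gamma_N(\varphi_t)}N-\delta\theta\le\mathcal L(t)\le\frac{\mathbb E\gamma_N(\varphi_t)}N.\tag{13}$$

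Let $\langle\cdot\rangle_G$ be the law of $F$ reweighted by $e^{-\theta\gamma(G,F)}$. For independent samples $F_1,F_2,\dots$ from this law, put $Z_l=Z(G,F_l)$ and

$$X_r=\frac{|O\cap Z_1\cap\dots\cap Z_r|}{\beta N},\qquad Y_r=\frac{|Z_1\cap\dots\cap Z_r|}N.$$

Put $\bar\theta=1-e^{-\theta}$. By Lemma 4, adding a constraint $Q$ increases $-\log\mathbb E_Fe^{-\theta\gamma}$ by

$$-\log\big(1-\bar\theta\langle\mathbf 1\{Q\subseteq Z_1\}\rangle\big)=\sum_{r\ge1}\frac{\bar\theta^r}r\big\langle\mathbf 1\{Q\subseteq Z_1\cap\dots\cap Z_r\}\big\rangle.$$

Deleting the constraint of node 1 has the same effect on the law as conditioning on $1\in O$. Differentiating as in (4) and using exchangeability, we obtain

$$-\mathcal L'(t)=\frac1{\theta(1-\delta)}\sum_{r\ge1}\frac{\bar\theta^r}r\,\mathbb E\langle X_rB(Y_r)\rangle.$$

Every term is nonnegative, and $\bar\theta\ge\theta/2$. Keep the first two terms and integrate. By (13) and Theorem 3,

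$$\int_I\Big(\frac12\mathbb E\langle X_1B(Y_1)\rangle+\frac\theta8\mathbb E\langle X_2B(Y_2)\rangle\Big)dt\le D_N+\delta\theta.$$

Suppose now that $D_N\to0$ along a subsequence. Choose $\theta=\theta_N\to0$ with $D_N\le\delta\theta_N$. There are then $t=t_N\in I$ for which

$$\mathbb E\langle X_1B(Y_1)\rangle\to0,\qquad \mathbb E\langle X_2B(Y_2)\rangle\le\frac{16\delta}{t_0}.\tag{14}$$

Pass to a further subsequence on which $t_N$ converges. All probabilities below refer to the joint law of $(G,F_1,F_2)$.

A fraction $\beta e^{-\chi'(1)}+o(1)$ of the nodes lie in no constraint of $G$. Given $G$, each such node belongs to each $F_l$ independently, with probability at most $\delta$. If it is not in $F_l$, it is in $Z_l$. Thus, with probability tending to one,

$$X_1\ge X_2\ge c_1,\tag{15}$$

where $c_1>0$ does not depend on $\delta$. By (14), it follows that

$$Y_1\to q\quad\text{in probability}.\tag{16}$$

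### 3.2 Cavity equations for two replicas

The nesting in Lemma 4 turns concentration of $|Z|$ into stability of $Z$ itself.

**Lemma 13.** *Fix $k$, and let $v_1,\dots,v_k$ be independent uniform nodes. With probability tending to one, some minimum cover of $(G,F_1)$ contains every $v_l$ that lies outside $Z_1$.*

*Proof.* Let $\pi$ be the conditional law of $F_1$ given $G$. For $v\in A$ we have $\pi(A\setminus v)\le e^\theta\frac{1-\delta}\delta\pi(A)$. Adding a uniform node to $F_1$ therefore gives a law with density at most $e/\delta$ with respect to $\pi$. Hence (16) also holds after adding $v_L=\{v_l:l\in L\}$, for any fixed $L\subseteq\{1,\dots,k\}$.

Adding one node gives two nested frozen sets, both of size $qN+o(N)$ in probability. It follows that

$$|Z(G,F_1\cup v_L)\,\triangle\,Z_1|=o(N)\quad\text{in probability}.$$

For $l\notin L$, the node $v_l$ is independent of these two sets. With probability tending to one it therefore has the same membership in both, simultaneously for all $L$ and all $l\notin L$. Now force the nodes $v_l\notin Z_1$ one at a time. By Lemma 4, no step increases $\gamma$. ∎

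**Lemma 14.** *Up to errors that tend to zero in probability,*

$$X_2=(1-\delta)^2e^{-2u+X_2\chi'(Y_2)},\qquad Y_2=X_2\big(1-2\chi(q)+\chi(Y_2)\big).\tag{17}$$

*Proof.* Let $X_1',Y_1'$ be the one-replica densities for $F_2$. Put $\mathbf W=(X_1,X_1',X_2,Y_1,Y_1',Y_2)$. Obtain $G^-$ from $G$ by deleting every constraint that contains node $N$.

*Step 1: deletion changes little.* The constraint of a given node $i\ne N$ is deleted with probability at most $\chi'(1)/N$. The law of $G^-$ therefore has density at most $\beta^{-1}e^{\chi'(1)/\beta}$ with respect to that of $G$. So (16) and Lemma 13 also hold for $G^-$, with samples drawn from $\langle\cdot\rangle_{G^-}$.

For every $F$, we have $\gamma(G,F)-\gamma(G^-,F)\in\{0,1\}$. The two reweighted laws therefore have density ratio between $e^{-\theta}$ and $e^\theta$. Since $\theta\to0$, we may use the following construction at a cost of $o(1)$ in total variation. First sample $G^-$. Then sample $F_1,F_2$ from $\langle\cdot\rangle_{G^-}$. Finally restore the deleted constraints according to their conditional law given $G^-$.

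Put $Z_l^-=Z(G^-,F_l)$. If $\gamma(G,F_l)=\gamma(G^-,F_l)$, then $Z_l\supseteq Z_l^-$. Otherwise, adding node $N$ to any minimum cover of $(G^-,F_l)$ gives a minimum cover of $(G,F_l)$, so $Z_l\subseteq Z_l^-$. Both sets have density tending to $q$. Hence $|Z_l\triangle Z_l^-|=o(N)$ in probability. The number of deleted constraints is bounded in probability, so $\mathbf W$ changes by $o(1)$.

*Step 2: the status of node $N$.* Given $G^-$, each node $i\ne N$ without a constraint independently regains one with probability $(\chi'(1)+o(1))/(\beta N)$. Its other predecessors are asymptotically independent and uniform, and their number has generating function $\chi'(y)/\chi'(1)$. The constraint of node $N$ is drawn independently according to $\chi$. The events $N\in F_1$ and $N\in F_2$ are independent of each other and of these choices. Each has probability $\delta+o(1)$.

We have $N\in Z_l$ exactly when $N\notin F_l$ and some minimum cover of $(G^-,F_l)$ meets every restored constraint. Apart from node $N$, these constraints involve a number of nodes that is bounded in probability. Their owners are uniform in a set of density $\beta+o(1)$. Given their number, the law of all these nodes thus has bounded density with respect to independent uniform sampling, and Lemma 13 applies.

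Consequently, outside an event of probability $o(1)$, we have $N\in Z_l$ exactly when $N\notin F_l$ and no restored constraint $Q$ satisfies $Q\setminus N\subseteq Z_l^-$. Define

$$P_1=(1-\delta)e^{-X_1\chi'(Y_1)},\qquad P_2=(1-\delta)^2e^{-X_1\chi'(Y_1)-X_1'\chi'(Y_1')+X_2\chi'(Y_2)}.$$

Condition on $G^-$ and on the restrictions of $F_1,F_2$ to the other nodes. Inclusion–exclusion and Poisson approximation give the following conditional probabilities, up to $o(1)$.

| Event | Conditional probability |
|---|---|
| $N\in O\cap Z_1$ | $\beta P_1$ |
| $N\in O\cap Z_1\cap Z_2$ | $\beta P_2$ |
| $N\in Z_1\cap Z_2$ | $\big(1-\chi(Y_1)-\chi(Y_1')+\chi(Y_2)\big)P_2$ |

*Step 3: from one node to densities.* Let $g$ be continuous on the compact range of $\mathbf W$. Exchangeability and Steps 1 and 2 give

$$\mathbb E[X_1g(\mathbf W)]=\beta^{-1}\mathbb E[\mathbf 1\{N\in O\cap Z_1\}g(\mathbf W)]=\mathbb E[P_1g(\mathbf W)]+o(1).$$

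Taking $g=X_1-P_1$ shows that $X_1-P_1\to0$ in $L^2$. The same argument applies to $X_1'$, $X_2$ and $Y_2$.

By (16), $Y_1$ and $Y_1'$ tend to $q$. The equation $\xi=(1-\delta)e^{-\xi\chi'(q)}$ has the unique solution $\xi=(1-\delta)x$. Hence $X_1\chi'(Y_1)$ and $X_1'\chi'(Y_1')$ both tend to $u$. The remaining two equations are (17). ∎

### 3.3 Instability and the strict inequality

*Proof of Proposition 12.* For $y$ near $q$, define

$$\xi(y)=\frac{y}{1-2\chi(q)+\chi(y)},\qquad h(y)=\log\xi(y)-\xi(y)\chi'(y)+2u-2\log(1-\delta).$$

Any solution of (17) with $Y_2=y$ near $q$ has $h(y)=0$. At $y=q$ we have
$$\xi(q)=(1-\delta)x,\qquad \xi(q)\chi'(q)=u,\qquad \frac{\xi'(q)}{\xi(q)}=\frac{1-u}q.$$
Therefore

$$h(q)=-\log(1-\delta)>0,\qquad h'(q)=\frac{(1-u)^2}q-x\varphi_t''(q)<0.$$

The second inequality holds uniformly in $t\in I$. Since $0<q<1$, the function $h''$ is bounded near $q$, uniformly in $t\in I$ and small $\delta$. Thus $h>0$ on $[q-c_2,q]$, for some $c_2>0$ that does not depend on $\delta$.

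We have $Y_2\le Y_1$ and $Y_1\to q$. Lemma 14 now gives $Y_2\le q-c_2$ with probability tending to one. By (15),

$$\liminf\mathbb E\langle X_2B(Y_2)\rangle\ge c_1\min_{0\le y\le q-c_2}B(y)>0.$$

The right side does not depend on $\delta$. For small enough $\delta$, this contradicts (14). ∎

*Proof of Theorem 2(c).* Propositions 11 and 12 give
$$\Delta(\varphi)\ge\Delta(\psi_{u,m})+\liminf_ND_N>0.\qquad∎$$

*Proof of Theorem 1.* For $\alpha\le\alpha_c$, apply Lemma 7 and Theorem 2(a). For $\alpha>\alpha_c$, apply Lemma 6, Theorem 2(c) and the concentration of $\gamma$. Warning propagation cannot converge in this range, because Theorem 2(a) would then give equality. ∎

## 4 Discussion

For the ER digraph, convergence of warning propagation, stability of its fixed point and exactness of the RS energy all end at the same value $C_c$. This value agrees with the core percolation threshold reported in [2] and with the simulations in [1].

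Table 1 compares formula (1) with the estimates of [1].

| $C$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Formula (1), rounded | 0.4422 | 0.3725 | 0.3203 | 0.2797 |
| Status by Theorem 1 | exact | strict lower bound | strict lower bound | strict lower bound |
| 1RSB estimate in [1] | 0.4421 | 0.3726 | 0.3212 | 0.2828 |
| Estimate labelled RS in [1] | 0.4358 | 0.3676 | 0.3182 | 0.2808 |

*Table 1: Ground state energy densities of ER digraphs.*

At $C=3$ the 1RSB estimate is correct to within its stated precision. The last row is a different estimate from (1), and Theorem 1 shows that it lies below the true energy at $C=3,4,5$.

Theorem 3 also describes the effect of heterogeneity. By Jensen's inequality, a mixed Poisson law of mean $\alpha$ has $\varphi(y)\ge e^{-\alpha(1-y)}$. Among these in-degree laws, the ER digraph therefore has the stochastically smallest domination number at every size.

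Some questions remain. We do not determine the energy above $C_c$, and we do not prove that the survey propagation values in [1] are exact or are lower bounds. For general in-degree laws, Theorem 2 does not decide whether the RS energy is exact when the fixed point is stable but warning propagation does not converge. Its lower bound is also proved only under the conditions $p_0>0$ and $u\le0.45$, which exclude, for example, constant in-degree two.
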